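\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\rm(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\Pro}{\operatorname{P}}
\newcommand{\D}{\operatorname{D}}
\newcommand{\innp}[1]{\langle#1\rangle}

\title{\sffamily Bregman circumcenters: a converse theorem\\ and an exceptional family of distances}
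\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
If a point is Bregman-equidistant from a finite set, then its projection onto the affine hull is a
circumcenter of the set. We determine all distances that have this property, locally, for
two-point sets. We work with real-analytic distances on an open convex subset of $\R^n$, $n\ge2$,
whose Hessian is positive definite on the diagonal, and we identify distances having the same small
spheres. There are exactly three families: weighted Bregman distances, weighted variable-metric
distances and, in the plane only, an exceptional family built from the Hesse pencil of cubic curves.
In the plane, the same list answers the question for all finite sets. Among the Csisz\'ar divergences
in this class on the positive orthant, only those of Kullback--Leibler and Pearson have the property.
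\end{abstract}

{\small\noindent
{\bfseries 2020 Mathematics Subject Classification:} Primary 90C25, 41A65; Secondary 53A20, 53B12, 39B22.

\noindent{\bfseries Keywords:} Bregman distance, forward Bregman circumcenter, backward projection,
variable metric, logarithmic divergence, Hesse pencil.}

\section{Introduction}

Circumcenters speed up the Douglas--Rachford method and related iterations \cite{BBS,BOW} because of
one observation. If the points of a finite set $S$ are equally far from an unknown solution $y$, then
the circumcenter of $S$ is the projection of $y$ onto $\aff S$. A best approximation to $y$ can thus be
computed without knowing $y$. Ouyang and Wang \cite{OW} asked whether this mechanism is available for
Bregman distances. Their Theorem~4.6(ii) shows that it is: for a Legendre function $f$, if $\D_f(p,y)$
is the same for all $p\in S\subseteq\operatorname{int}\operatorname{dom}f$, then the backward Bregman
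projection of $y$ onto $\aff S$ is a forward Bregman circumcenter of $S$. The resulting iteration was
studied in \cite{Ou}.
This leads to the converse question: For which distances does a circumcenter step compute a best
approximation?

\emph{We answer this question for nondegenerate real-analytic distances in every dimension $n\ge2$. We
assume only its weakest nontrivial form, in which $S$ consists of two nearby points, and call it the
circumcenter principle. No separability, Pythagorean identity or linear structure of the distance is
assumed.}

Our main results, all for distances in this class, are as follows.
\begin{itemize}
\item[\textbf{R1:}] Theorem~\ref{thm:main} shows that a distance satisfies the circumcenter principle
if and only if it has the same small spheres as one of
\[
\frac{\D_f(x,y)}{\kappa f(x)+a(x)},\qquad
\frac{\innp{x-y,M(y)(x-y)}}{Q(x)},\qquad
\frac{\sum_{j=1}^3(x_j/y_j)^3-3\prod_{j=1}^3(x_j/y_j)}{c_0x_1x_2x_3+\sum_{j=1}^3c_jx_j^3}.
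\]
Here $a$ is affine, $Q$ is quadratic, and the third family occurs only for $n=2$, with $x_j,y_j$
homogeneous coordinates.
\item[\textbf{R2:}] Example~\ref{ex:hesse} shows that the third family is disjoint from the other two.
By Corollary~\ref{cor:plane}, in the plane all three satisfy the principle for every finite set.
\item[\textbf{R3:}] Corollary~\ref{cor:csiszar} singles out the Kullback--Leibler and Pearson
divergences among the Csisz\'ar divergences on the positive orthant.
\end{itemize}

Bregman distances have been characterized by properties of arithmetic means \cite{BGW,Ch} and, in the
separable case, by the transitivity of projections onto nested affine subspaces \cite{Cs}; a
nonseparable transitive example is studied in \cite{KS}. Transitivity is an empty condition in the
plane, which is the main case below. The first family in R1 contains the logarithmic divergences of Pal
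and Wong \cite{PW}. Wong \cite{Wo} showed that such divergences locally induce every dually
projectively flat statistical manifold of nonzero constant curvature; see also \cite{Ku}. Our
Lemma~\ref{lem:integrate} is an integration step of that kind, and it uses the third-order data of a
divergence introduced in \cite{Eg}. The space $\spn\{x_1^3,x_2^3,x_3^3,x_1x_2x_3\}$ goes back to
Togliatti (see \cite{BK}), and maps sending lines to plane curves, which underlie
Proposition~\ref{prop:models}, are studied in \cite{Ti}. The use of complex null lines, and the
differentiation of a Hessian along a level curve in Lemma~\ref{lem:Q}, are borrowed from the theory of
integrable billiards \cite{Ta,BM}.

Section~\ref{sec:prelim} defines the principle and shows that a distance satisfying it is determined by
its third-order data. Section~\ref{sec:models} verifies the principle for the three families.
Sections~\ref{sec:nonsplit} and~\ref{sec:split} prove the converse in the plane, and
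Section~\ref{sec:main} passes to all dimensions. The families are compared in Section~\ref{sec:compare}.
Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection*{Notation}
Throughout,
\[
\boxed{\ n\ge2\text{ and }\Omega\text{ is a nonempty open convex subset of }\R^n.\ }
\]
We write $\D_f(x,y):=f(x)-f(y)-\innp{\nabla f(y),x-y}$. A polynomial is \emph{quadratic} if its degree
is at most two. Real-analytic functions are extended holomorphically without change of notation, and
$\innp{\cdot,\cdot}$ is extended bilinearly. We often use that an analytic identity valid on a nonempty
open set of real points holds on the whole connected domain, complex points included.

\subsection*{Distances and the circumcenter principle}
\begin{definition}\label{def:distance}
A \emph{distance} on $\Omega$ is a real-analytic $d:\Omega\times\Omega\to[0,+\infty[$ that vanishes
exactly on the diagonal and for which every $g_y:=\nabla_x^2d(y,y)$ is positive definite. The level sets
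of $d(\cdot,y)$ are the \emph{spheres} with center $y$. Distances $d,d'$ are \emph{equivalent} if
$\nabla_xd$ and $\nabla_xd'$ are linearly dependent everywhere.
\end{definition}

By analyticity, equivalence means that $d$ and $d'$ have the same small spheres about each center. Each
point has a convex neighborhood $U$ with $\nabla_x^2d$ positive definite on $U\times U$. For finite
$S\subseteq U$, set
\[
E(S):=\{y\in U: d(\cdot,y)\text{ is constant on }S\}.
\]
We denote by $\Pro_Ly$ the minimizer of $d(\cdot,y)$ on $L\cap U$. It exists when $L=\aff\{p,q\}$ and
$y\in E(\{p,q\})$.

\begin{definition}
A distance satisfies the \emph{circumcenter principle} if each point has such a neighborhood $U$ in
which
\begin{equation}\label{eq:principle}
y\in E(S)\quad\Longrightarrow\quad\Pro_{\aff S}\,y\in E(S)
\end{equation}
for every two-point set $S\subseteq U$.
\end{definition}

The principle is preserved by equivalence, by restriction to an affine subspace, and by projective
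changes of coordinates. The next lemma gives its algorithmic meaning.

\begin{lemma}\label{lem:meaning}
For sufficiently small $U$, every two-point set $S\subseteq U$ has a unique circumcenter
$CC(S)\in\aff S\cap E(S)$. Moreover, \eqref{eq:principle} holds if and only if $\Pro_{\aff S}\,y$ is the
same point for all $y\in E(S)$.
\end{lemma}
\begin{proof}
Let $S=\{p,q\}$ and $e=(p-q)/\|p-q\|$. The function $y\mapsto(d(p,y)-d(q,y))/\|p-q\|$ has gradient close
to $-g_pe$. Hence it is strictly monotone on $\aff S\cap U$, and it changes sign between $p$ and $q$. Its
zero $CC(S)$ is its own projection. So both conditions say that $\Pro_{\aff S}\,y=CC(S)$ on $E(S)$.
\end{proof}

A \emph{chord} for $y$ is a pair of points on one sphere with center $y$. The principle says that, on a
line $L$ near $y$, the short chords for $y$ and for $\Pro_Ly$ are the same. If $\psi$ has a nondegenerate
minimum at $0$, then the solution of $\psi(c+\delta)=\psi(c-\delta)$ is
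$c=-\psi'''(0)\delta^2/(6\psi''(0))+O(\delta^4)$. Thus, writing $\partial_e$ for a directional derivative
in the first variable, the principle implies near the diagonal that
\begin{equation}\label{eq:third}
\partial_ed(x,y)=0\quad\Longrightarrow\quad
\partial_e^3d(x,y)\,\partial_e^2d(x,x)=\partial_e^3d(x,x)\,\partial_e^2d(x,y).
\end{equation}

Put $\xi:=x-y$ and $\omega:=\nabla_yd$. We use the expansions into homogeneous terms
\begin{equation}\label{eq:taylor}
d=u_2(\xi)+u_3(\xi)+\cdots,\qquad \omega=-g\xi+\omega_2(\xi)+\cdots,\qquad
\omega_2=\nabla_yu_2-\nabla_\xi u_3,
\end{equation}
whose coefficients depend on $y$. Here $u_2(\xi)=\frac12\innp{\xi,g\xi}$. A nonzero $e\in\C^n$ is
\emph{null} at $y$ if $u_2(e)=0$.

\subsection*{Two classical facts}
\begin{fact}[{Hurwitz; see \cite[Chapter~IX]{BoM}}]\label{fact:rational}
A holomorphic function on a bidisc that is rational in each variable separately is rational.
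\end{fact}

\begin{fact}[{Maschke--Pick--Berwald; see \cite[Chapter~II]{NS}}]\label{fact:quadric}
Let $n\ge3$, and let $\Sigma\subseteq\R^n$ be a connected smooth hypersurface with definite second
fundamental form. Suppose that, whenever $\Sigma$ is written as a graph over a tangent hyperplane, the
quadratic Taylor term divides the cubic one. Then $\Sigma$ lies on a quadric.
\end{fact}

\subsection*{Third-order data determine the distance}
\begin{proposition}\label{prop:unique}
Let $d,d'$ satisfy the circumcenter principle, and suppose that $u_2+u_3$ and $u_2'+u_3'$ are
proportional at every center. Then $d$ and $d'$ are equivalent.
\end{proposition}
\begin{proof}
After multiplying $d'$ by a function of $y$, we have $d-d'=O(\|\xi\|^k)$ at all centers with $k=4$.
Suppose this holds for some $k\ge4$. Fix $y$, and let $\varphi$ be the term of degree $k$ in $d-d'$. We
claim that $\varphi$ is constant on $\{u_2=1\}$.

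Let $e_0,e$ be orthonormal for $g_y$. Define the analytic function $c(p,\delta)$ by requiring that
$y+pe_0+(c\pm\delta)e$ form a chord for $y$, and define $c'$ likewise from $d'$. Write $O_j$ for terms of
total order at least $j$. After division by $2\delta$, the chord equation reads $c+O_2=0$. Hence
$c,c'=O_2$ and
\begin{equation}\label{eq:cc}
c'-c=\frac{\varphi(pe_0+\delta e)-\varphi(pe_0-\delta e)}{2\delta}+O_k .
\end{equation}
Let $\chi(m,\delta)=O(\delta^2)$ be such that $m+(\chi\pm\delta)e$ form a chord for $m$. The principle
gives
\[
c(p,\delta)-c(p,0)=\chi(m,\delta),\qquad m=y+pe_0+c(p,0)e,
\]
and the same with primes. We have $m-m'=O(p^{k-1})$, and $\chi-\chi'=O(\delta^{k-1})$ at every center.
So the terms of degree $k-1$ in $c'-c$ involve only $p^{k-1}$ and $\delta^{k-1}$. By \eqref{eq:cc}, the
coefficient of $p^{k-j}\delta^j$ in $\varphi(pe_0+\delta e)$ vanishes for odd $j$ with $3\le j<k$.

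On a plane with orthonormal complex coordinate $z$, write $\varphi=\sum_{a+b=k}\varphi_{ab}z^a\bar z^b$.
Let $K_j$ be the coefficient of $t^j$ in $(1+t)^a(1-t)^b$. Rotating $(e_0,e)$ gives $\varphi_{ab}K_3=0$,
and also $\varphi_{ab}K_5=0$ if $k\ge6$. Suppose $l:=a-b\ne0$. Differentiating the generating function
gives
\[
(j+1)K_{j+1}=lK_j-(k-j+1)K_{j-1},\qquad K_3=\tfrac16l(l^2-3k+2).
\]
Thus $K_3\ne0$ for $k=4,5$. For $k\ge6$, the equalities $K_3=K_5=0$ would force $K_4=0$ and then
$K_2=K_1=K_0=0$, which is false. Hence $\varphi_{ab}=0$, and the claim follows.

So $\varphi=0$ for odd $k$, and for even $k$ we remove $\varphi$ by adding to $d'$ a $y$-dependent
multiple of $(d')^{k/2}$. This does not change the small spheres. By induction,
$\nabla_xd\wedge\nabla_xd'$ vanishes to infinite order on the diagonal, hence identically.
\end{proof}

\section{Three families of distances}\label{sec:models}

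\begin{definition}\label{def:types}
In each case below, the denominator is assumed to be positive on $\Omega$.
\begin{enumerate}
\item A distance of \emph{Bregman type} is $\D_f(x,y)/(\kappa f(x)+a(x))$, where $f$ is analytic with
positive definite Hessian, $\kappa\in\R$, and $a$ is affine.
\item A distance of \emph{variable-metric type} is $\innp{x-y,M(y)(x-y)}/Q(x)$, where $M(y)$ is positive
definite and analytic in $y$, and $Q$ is a quadratic polynomial.
\item Let $n=2$, let $a_1,a_2,a_3$ be linearly independent affine functions that are positive on
$\Omega$, and write $x_j=a_j(x)$, $y_j=a_j(y)$. A distance of \emph{Hesse type} is
\[
\frac{1}{N(x)}\Bigl(\sum_{j=1}^3\frac{x_j^3}{y_j^3}-3\,\frac{x_1x_2x_3}{y_1y_2y_3}\Bigr),
\qquad N\in\spn\{x_1^3,x_2^3,x_3^3,x_1x_2x_3\}.
\]
\end{enumerate}
\end{definition}

Let $\zeta=e^{2\pi i/3}$. In the projective coordinates $z$ and $w=\bar z$ in which the $x_j/y_j$ are
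proportional to $X_j:=1+\zeta^jz+\zeta^{-j}w$, we have
\begin{equation}\label{eq:hesse}
X_1X_2X_3=1+z^3+w^3-3zw,\qquad X_1^3+X_2^3+X_3^3-3X_1X_2X_3=27zw .
\end{equation}
In particular, (iii) does define a distance.

\begin{proposition}\label{prop:models}
Let $d$ be of one of the three types, let $L$ be a line, and let $m$ be a critical point of $d(\cdot,y)$
on $L\cap\Omega$. Then there is $c\in\R$ such that
\[
(\forall x\in L\cap\Omega)\quad d(x,y)=d(m,y)+c\,d(x,m).
\]
Consequently, $d$ satisfies the circumcenter principle.
\end{proposition}
\begin{proof}
Write $d(\cdot,y)=T_y/\rho$. The functions $T_y$ and $\rho$ lie in a fixed space $\mathcal W$: the span of
$f$ and the affine functions, the quadratic polynomials, or $\spn\{x_1^3,x_2^3,x_3^3,x_1x_2x_3\}$. In each
case $\dim\mathcal W|_L\le3$. In the last case this holds because $\sum_jl_jx_j$ divides
$\sum_jl_j^3x_j^3-3l_1l_2l_3x_1x_2x_3$.

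Now $\rho(m)\ne0$, and the derivative of $y\mapsto T_y$ at $m$ along $L$ is a member of $\mathcal W$ with
a simple zero at $m$ on $L$. Hence the members of $\mathcal W|_L$ with a double zero at $m$ are the
multiples of $T_m$. One such member is $T_y-d(m,y)\rho$, which proves the identity. Near the diagonal
$c>0$, and \eqref{eq:principle} follows.
\end{proof}

We shall recognize the first family by the \emph{Bregman equations}: there are vector fields
$\ell(y),b(y)$ and a function $\kappa(y)$ with
\begin{equation}\label{eq:bregman}
\omega_2(\xi)=\innp{\ell,\xi}g\xi+u_2(\xi)b,\qquad
\nabla\ell+\ell\ell^{\intercal}=\kappa g,\qquad \nabla b\text{ symmetric}.
\end{equation}
Since $n\ge2$, the first equation determines $\ell$ and $b$ linearly from $\omega_2$. So they are
analytic, and if \eqref{eq:bregman} holds on a nonempty open set, then it holds on $\Omega$.

\begin{lemma}\label{lem:integrate}
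A distance satisfying the circumcenter principle and \eqref{eq:bregman} is equivalent to one of Bregman
type.
\end{lemma}
\begin{proof}
Write $b=\nabla\psi$. Replacing $d$ by $e^{-\psi(y)}d$, we may assume $b=0$. Since $\nabla\ell$ is
symmetric, $\ell=\nabla\ln\rho$ with $\rho>0$. By \eqref{eq:taylor} and \eqref{eq:bregman},
\[
\nabla_y(\rho u_2)=\rho\,\nabla_\xi\bigl(u_3+\innp{\ell,\xi}u_2\bigr).
\]
So the derivative of $\rho g$ is totally symmetric. Hence $\rho g=\nabla^2f$ for some $f$, whose cubic
Taylor term is $\rho(u_3+\innp{\ell,\xi}u_2)$. It follows that $\D_f(x,y)/\rho(x)=u_2+u_3+O(\|\xi\|^4)$.
Moreover $\nabla^2\rho=\kappa\nabla^2f$. Differentiation shows that $\nabla\kappa\otimes\nabla^2f$ is
totally symmetric, so $\nabla\kappa=0$ and $\rho-\kappa f$ is affine. Apply Propositions~\ref{prop:models}
and~\ref{prop:unique}.
\end{proof}

\section{Parallel chords in the plane}\label{sec:nonsplit}

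In this section and the next,
\[
\boxed{\ n=2\text{ and }d\text{ satisfies the circumcenter principle.}\ }
\]
Two conjugate null lines pass through each center $y$. We say that $d$ \emph{splits} at $y$ if
$d(\cdot,y)$ vanishes on them near $y$. We call $y$ \emph{projective} if there is $\ell\in\R^2$ such that,
with $\tau:=g\xi/(1+\innp{\ell,\xi})$, the vectors $\omega(p)-\omega(q)$ and $\tau(p)-\tau(q)$ are
parallel for all chords $\{p,q\}$ for $y$ that lie near $y$.

\subsection*{Complex chords}
Fix $y$ and put $u:=d(\cdot,y)$. Choose complex affine coordinates $z,w$ centered at $y$ such that
$u_2=zw$ and the real points are those with $w=\bar z$. Let $(s,t)$ be the same coordinates for a variable
center, and write $\omega=(\omega_s,\omega_t)=-(w,z)+\cdots$ for the derivatives of $d$ at $(s,t)=0$.

On the line $w=\mu z+\nu$, let $[F]$ be the divided difference of $F$ at $z=z_1,z_2$. Then
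$[u]=\nu+\mu(z_1+z_2)+\cdots$. So the chords are given by $\nu=B(\mu,z_1,z_2)$, with $B$ holomorphic near
$\C\times\{(0,0)\}$. On chords define the holomorphic function $V(\mu,z_1,z_2):=[\omega_s]/[\omega_t]$.
Note that $B(\mu,0,0)=0$ and $V(\mu,0,0)=\mu$.

\begin{lemma}\label{lem:parallel}
We have $\partial(V,B)/\partial(z_1,z_2)\equiv0$. Consequently, for $\mu_0\ne0$ there is a holomorphic
germ $\Phi$ at $(\mu_0,0)$ such that $V=\Phi(\mu,B)$ near $(\mu_0,0,0)$.
\end{lemma}
\begin{proof}
Let $\{p,q\}$ be a real chord on a line $L$ with direction $e$, and let $m=\Pro_Ly$. By
Lemma~\ref{lem:meaning}, the curve $E(\{p,q\})$ lies in the curve $\{y':\partial_ed(m,y')=0\}$. Their
normals at $y$ are $\omega(p)-\omega(q)$ and $\partial_e\omega(m)\ne0$. Hence, on real chords, $V$ depends
only on $L$. The complex chords form the complexification of the manifold of real chords, so the Jacobian
vanishes identically. Finally, $\partial B/\partial z_1=-\mu_0$ at $(\mu_0,0,0)$.
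\end{proof}

\begin{proposition}\label{prop:projective}
If $d$ does not split at $y$, then $y$ is projective.
\end{proposition}
\begin{proof}
We first extend $\Phi$ across the null slope $\mu=0$. By assumption $u(z,0)=cz^k+\cdots$ with $c\ne0$ and
$k\ge3$. So there is a holomorphic $\sigma(z)=e^{2\pi i/k}z+\cdots$ with $u(\sigma(z),0)=u(z,0)$. On a
small disc $\mathcal D=\{(0,z,\sigma(z))\}$ we have $B=0$, and $\partial B/\partial z_1\ne0$ for $z\ne0$.
By Lemma~\ref{lem:parallel}, $V=\Phi(\mu,B)$ near one point of $\mathcal D$, with $\Phi$ holomorphic near
$(0,0)$. The identity theorem extends this relation to a neighborhood of $\mathcal D$, which contains the
origin. Hence this germ agrees with those of Lemma~\ref{lem:parallel} for small $\mu\ne0$.

Thus $\Phi=\mu+\sum_{j\ge1}\Phi_j(\mu)\nu^j$ with entire $\Phi_j$. Interchanging $z$ and $w$ shows that
$1/\Phi$ is holomorphic in $(1/\mu,\nu/\mu)$ at $(0,0)$. Therefore
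\begin{equation}\label{eq:growth}
\text{the coefficient of $\nu^j$ in $1/\Phi$ is $O(\mu^{-j})$ as $\mu\to\infty$.}
\end{equation}
For $j=1$ this gives $\Phi_1=-\ell_1-\ell_2\mu$ with constants $\ell_1,\ell_2$. In the coordinates
$(z,w)/(1+\ell_1z+\ell_2w)$, the slope of our line is $(\mu-\ell_1\nu)/(1+\ell_2\nu)$. Passing to these
coordinates, we have $\Phi_1=0$. By Liouville's theorem, \eqref{eq:growth} for $j=2,3$ shows that $\Phi_2$
is constant and $\Phi_3=0$. For $j=4$ it says that $\Phi_2^2\mu-\Phi_4\mu^2$ is bounded, so $\Phi_4=0$ and
then $\Phi_2=0$. Inductively, all $\Phi_j$ vanish.

So $\Phi$ is the slope in the new coordinates, which is the required parallelism. The linear form
$\ell_1z+\ell_2w$ is determined by $\Phi$ and its conjugate works as well, so it is real.
\end{proof}

\subsection*{Projective centers}
\begin{lemma}\label{lem:frobenius}
Suppose that every point of a nonempty open set $\Omega_0\subseteq\Omega$ is projective. Then $\ell$ is
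analytic on $\Omega_0$. If $d$ splits nowhere in $\Omega_0$, or if $\curl\ell=0$ on $\Omega_0$, then
\eqref{eq:bregman} holds.
\end{lemma}
\begin{proof}
On a small sphere no three values of $\tau$ are collinear. Triangles with parallel sides are homothetic,
so
\begin{equation}\label{eq:homothety}
\omega=A(d,y)\,\tau+C(d,y)
\end{equation}
with a scalar $A$ and a vector $C$. On a line through $y$ choose a coordinate $r$ with $d=r^2$. Comparing
the points $\pm r$ shows that $A$ and $C$ are even analytic functions of $r$, hence analytic in $d$. We
have $A=-1+O(d)$ and $C=d\,b+O(d^2)$ for some vector $b$. This gives the first equation in
\eqref{eq:bregman}. So $\ell$, and with it $A$ and $C$, is analytic in $y$.

Take the curl of \eqref{eq:homothety} in $y$, at fixed $x$. Since $\curl\omega=0$ and $\tau\wedge\tau=0$,
\[
A\curl\tau+(\nabla_yA+A'C-AC')\wedge\tau+\curl_yC+C\wedge C'=0,
\]
where primes are derivatives in $d$, and $d$ is held fixed in $\nabla_yA$ and $\curl_yC$. Thus, for a
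suitable vector field $\vartheta(y)$,
\[
\Pi(\xi):=(1+\innp{\ell,\xi})^2(\curl\tau-\vartheta\wedge\tau)=d\cdot\bigl(\curl b+O(\|\xi\|)\bigr),
\]
with an analytic last factor. But $\Pi$ is a quadratic polynomial in $\xi$. Hence $\Pi=u_2\curl b$, and
$d$ splits wherever $\curl b\ne0$.

Let $S_{ij}=\partial\ell_j/\partial y_i+\ell_i\ell_j$. The linear part of $\Pi$ is
$\curl(g\xi)+(\ell-\vartheta)\wedge g\xi$. As it vanishes, the quadratic part equals $-S\xi\wedge g\xi$.
So $S\xi\wedge g\xi=-u_2\curl b$. In coordinates orthonormal for $g$, this says that the symmetric part of
$S$ is a multiple of $g$, and that $\curl\ell=0$ if and only if $\curl b=0$. Either hypothesis now gives
\eqref{eq:bregman}.
\end{proof}

\section{Split distances in the plane}\label{sec:split}

We now suppose in addition that
\[
\boxed{\ d\text{ splits at every point of }\Omega.\ }
\]
Then $d=u_2/h$ near the diagonal, with $h$ analytic and $h(y,y)=1$. In particular,
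$u_3=-\innp{\lambda,\xi}u_2$, where $\lambda(y)=\nabla_xh(y,y)$. The first lemma uses only this
divisibility of $u_3$.

\subsection*{The weight and adapted charts}
\begin{lemma}\label{lem:Q}
There is an analytic $Q>0$ on $\Omega$ with $\lambda=\nabla\ln Q$. For $u=d(\cdot,y)$, let $e$ be
$\nabla u$ rotated by a right angle and let $K=\innp{e,\nabla^2u\,e}$. Then $KQ^3$ is constant on small
spheres with center $y$.
\end{lemma}
\begin{proof}
Along the flow of $e$, the vector $\dot e$ is orthogonal to $\nabla^2u\,e$. Hence
$\dot K=u'''(e,e,e)=-3\innp{\lambda,e}K$ by \eqref{eq:third}. So $\lambda$ has zero circulation along
small spheres. Green's formula gives $\curl\lambda(y)=0$, and both assertions follow.
\end{proof}

A projective change of coordinates divides $h$, and hence $Q$, by the square of its denominator, up to a
factor independent of $x$. We therefore regard $Q$ as homogeneous of degree two in homogeneous
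coordinates. The properties that $Q$ is quadratic, that it is quadratic on a line, and that
$Q'''(e,e,e)=0$ at a point do not depend on the chart.

In the coordinates of Section~\ref{sec:nonsplit}, one null line through the center $(s,t)$ has slope
$dw/dz=Js+\delta t+\cdots$. Passing to $(z,w)/(1+\delta z+\bar\delta w)$ makes $\delta=0$. We call the
resulting chart \emph{adapted} to $y$. In it, after rescaling $h$,
\begin{equation}\label{eq:adapted}
d=\frac{(z-s-\bar Jtw)(w-t-Jsz)}{h(z,w;s,t)}+O(|s|^2+|t|^2).
\end{equation}
Normalize $Q(0,0)=1$ and, at $(s,t)=0$, set
\[
\alpha(z):=h(z,0)=1+\sum_{j\ge1}\alpha_jz^j,\qquad \beta(w):=h(0,w)=\overline{\alpha(\bar w)},\qquad
h_1(z):=h_w(z,0).
\]
We work locally and choose the adapted charts analytically in $y$. Then $J$ and the $\alpha_j$ are
analytic functions of $y$, and they extend to complex centers.

\begin{lemma}\label{lem:Qline}
We have
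\begin{equation}\label{eq:Qline}
Q(z,0)^3=\frac{\alpha(z)^3}{1+\sum_{j\ge3}\binom{j-1}{2}\alpha_jz^j}.
\end{equation}
If $\alpha$ is quadratic, then $Q(z,0)=\alpha(z)$ and
\begin{equation}\label{eq:Qnext}
\frac{z^3}{2}\Bigl(\frac{\alpha h_1}{z^2}\Bigr)''+\frac{3Q_w(z,0)-6h_1}{z}\quad\text{is constant.}
\end{equation}
\end{lemma}
\begin{proof}
Near a point $(z,0)$ with $z\ne0$, the sphere $u=r$ is the graph
$w=Y(z,r)=r\alpha/z+r^2\alpha h_1/z^2+O(r^3)$. Up to a constant factor, $K=Y_{zz}/Y_r^3$. By
Lemma~\ref{lem:Q}, $Y_{zz}Q(z,Y)^3/Y_r^3$ does not depend on $z$. Its first two coefficients in $r$ give
\eqref{eq:Qline} and \eqref{eq:Qnext}.
\end{proof}

\subsection*{Separation of variables}
\begin{lemma}\label{lem:separate}
At each real center the following hold.
\begin{enumerate}
\item At most one of $\alpha_3,\alpha_4,\ldots$ is nonzero.
\item If $J=0$, then at most one of $\alpha_2,\alpha_3,\ldots$ is nonzero.
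\item If $J=0$ and $\alpha$ is quadratic, then $z^{-1}\alpha^2\,\partial_w\omega_t(z,0)$ is a quadratic
polynomial.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:adapted},
\[
P(z):=-\omega(z,0)=\frac{(Jz^2,z)}{\alpha},\qquad R(w):=-\omega(0,w)=\frac{(w,\bar Jw^2)}{\beta}.
\]
Take small $z,w\ne0$ with $w/z$ near $1$. Up to $O(r^2)$, the points $(z,r\alpha/z)$ and $(r\beta/w,w)$
form a chord of the sphere $u=r$. Their line meets the axes at $(z+r\alpha/w,0)$ and $(0,w+r\beta/z)$,
which form a chord of the sphere $u=0$. By Lemma~\ref{lem:parallel}, the increments of $\omega$ along the
two chords are parallel. Differentiating at $r=0$ yields
\begin{equation}\label{eq:star}
\det\Bigl(P-R,\ \dot P-\dot R-\frac{\alpha P'}{w}+\frac{\beta R'}{z}\Bigr)=0,
\end{equation}
where $\dot P(z):=-(\alpha/z)\,\partial_w\omega(z,0)$ and $\dot R(w):=-(\beta/w)\,\partial_z\omega(0,w)$.

The left side is a finite sum of products of a function of $z$ and a function of $w$. View it as a tensor,
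and reduce the two factors modulo $\mathcal U:=\spn\{1,P_1,P_2\}$ and $\mathcal U':=\spn\{1,R_1,R_2\}$.
All terms containing $\dot P$ or $\dot R$ disappear. So do those containing one of
\[
\alpha\det(P,P')=-P_1,\quad \beta\det(R,R')=R_2,\quad P_1/z=JP_2,\quad R_2/w=\bar JR_1 .
\]
Since $\alpha P_2'=1-z\alpha'/\alpha$ and $\beta R_1'=1-w\beta'/\beta$, what remains is
\[
\frac{z\alpha'}{\alpha}\otimes\frac1\beta\equiv\frac1\alpha\otimes\frac{w\beta'}{\beta}.
\]
If $1/\alpha\in\mathcal U$, then $\alpha\in\spn\{1,z,Jz^2\}$. Otherwise $1/\beta\notin\mathcal U'$ by
conjugation, so $z\alpha'/\alpha$ is a multiple of $1/\alpha$ modulo $\mathcal U$. This means that
$z\alpha'-k\alpha\in\spn\{1,z,Jz^2\}$ for some constant $k$. Comparing coefficients proves (i) and (ii).

(iii): Now $P_1=R_2=0$. Reduce only the first factor, modulo the space
$\alpha^{-1}\spn\{1,z,z^2\}$, which contains $1$, $P_2$, $P_2/z$ and $\alpha P_2'$. Then \eqref{eq:star}
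becomes $\dot P_2\otimes R_1+P_2\dot P_1\otimes1\equiv0$. As $R_1$ is not constant, $\alpha\dot P_2$ is
quadratic.
\end{proof}

\subsection*{Null lines depending on two parameters}
\begin{proposition}\label{prop:J}
Suppose that $J\not\equiv0$. If $\alpha_3\equiv0$, then $Q$ is quadratic. Otherwise $d$ is equivalent to a
distance of Hesse type.
\end{proposition}
\begin{proof}
Let $\alpha_3\equiv0$. Then \eqref{eq:Qline} gives $Q(z,0)=1+\alpha_1z+\alpha_2z^2+O(z^5)$. So
$Q'''(e,e,e)=0$ for null $e$ at every center. Apply this at $(s,0)$ with $e=(1,Js+O(s^2))$ and
differentiate in $s$ to get $Q_{zzzz}+3JQ_{zzw}=0$ at the origin. Hence $Q_{zzz}=Q_{zzw}=0$ there if
$J\ne0$. With the conjugate equations, $Q'''=0$ on an open set, and $Q$ is quadratic.

Now work on an open set where $J\alpha_3\ne0$. By Lemma~\ref{lem:separate}(i), $\alpha$ is a cubic
polynomial. Rescaling $z$, we may assume that $\alpha_3=1$, so that
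\begin{equation}\label{eq:cubic}
Q(z,0)^3=\alpha(z)^3/(1+z^3).
\end{equation}
Because $J\ne0$, the null lines of nearby complex centers fill an open set of complex lines. Applying
Fact~\ref{fact:rational} to two parallel classes in this set shows that $Q^3$ is rational. A generic line
meets the distinct irreducible factors of $Q^3$ transversally and at distinct points. By
\eqref{eq:cubic}, the factors whose multiplicity is not divisible by $3$ have a product $\Delta$ of degree
three, and
\[
Q^3=N^3/\Delta
\]
for a cubic form $N$. Both forms can be taken real. In an adapted chart, normalized to equal $1$ at the
origin, they satisfy $\Delta(z,0)=1+z^3$ and $N(z,0)=\alpha(z)$. This holds at generic centers and hence,
by continuity, at all centers considered. By conjugation,
\[
\Delta=1+z^3+w^3-3mzw+\eta z^2w+\bar\eta zw^2,\qquad m\in\R .
\]

The second derivative of $\Delta^{1/3}$ in a null direction vanishes at each center. This statement does
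not depend on the chart, since $\Delta^{1/3}$ is homogeneous of degree one. At the center $(0,t)$ it reads
$\frac23\eta t+O(t^2)=0$, so $\eta=0$. The Hessian determinant of the cubic form $\Delta$ is then, in this
chart,
\[
\operatorname{Hess}\Delta=-54\bigl(m^2\Delta+4(m^3-1)zw\bigr).
\]
So $\operatorname{Hess}\Delta/\Delta$ has a critical point at every center in an open set. It is therefore
constant, and $m=1$. By \eqref{eq:hesse}, $\Delta=x_1x_2x_3$ for three independent real linear forms, and
the adapted chart is the chart of \eqref{eq:hesse}, up to the numbering of these forms.

The constant and cubic coefficients of $N(z,0)$ agree. This says that
$N(y_1,y_2,y_3)=N(\zeta y_1,\zeta^2y_2,y_3)$ for an open set of $y$. Hence
$N\in\spn\{x_1^3,x_2^3,x_3^3,x_1x_2x_3\}$. The corresponding distance of Hesse type is proportional to
$zw/N$. Since $N$, $Q$ and $h$ have the same linear terms, it is proportional to $d$ up to third order.

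In particular, the form $g$ is proportional to $\sum_{i<j}(dy_i/y_i-dy_j/y_j)^2$. This conformal class
degenerates at generic points of the lines $y_j=0$, so these lines miss $\Omega$. Then $N^3=Q^3\Delta$ has
no zero in $\Omega$ either, and we may choose signs so that $x_j>0$ and $N>0$. Now apply
Propositions~\ref{prop:models} and~\ref{prop:unique}.
\end{proof}

\subsection*{Null lines depending on one parameter}
If $J\equiv0$, the integral curves of the null directions are straight. Each null line is then null at all
of its points near the center.

\begin{lemma}\label{lem:J0}
Suppose that $J\equiv0$. Then $Q$ is quadratic, or $\alpha$ is affine at every center.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:separate}(ii) and analyticity, at most one $\alpha_k$ with $k\ge2$ is not identically
zero. Suppose that there is one, and fix a center where $\alpha_k\ne0$.

Let $k\ge3$. By \eqref{eq:Qline}, $Q^3$ is rational on the null line. Consider the finite set of points of
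this projective line at which the order of $Q^3$ is not divisible by $3$. It has at least three elements,
and it is invariant under a M\"obius transformation of order $k$ that fixes the center. Only finitely many
M\"obius transformations preserve this set, yet the center can be any nearby point of the line. This is a
contradiction.

So $k=2$, and at every center $h$ is proportional to $Q$ on the null lines, where both are quadratic. At
the center $(0,t)$ the relevant line is $w=t+O(t^2)$. Hence $Q_w(z,0)$ is quadratic, and
$h_1+h_t=Q_w+c\alpha$ on $w=0$ for some constant $c$. From \eqref{eq:adapted},
\[
z^{-1}\alpha^2\,\partial_w\omega_t(z,0)=h_1-h_t=2h_1-Q_w(z,0)-c\alpha .
\]
By Lemma~\ref{lem:separate}(iii), $h_1$ is quadratic. The coefficients of $z^3$ and $z$ in
\eqref{eq:Qnext} now give $\alpha_2h_1''=0$ and $Q_{zzw}=2h_1''$. Thus $Q_{zzz}=Q_{zzw}=0$ at the center.
As before, $Q$ is quadratic.
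\end{proof}

\begin{proposition}\label{prop:J0}
Suppose that $J\equiv0$. Then $Q$ is quadratic or \eqref{eq:bregman} holds.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:J0}, we may assume that $\alpha=1+\alpha_1z$. On the two axes we have
$\omega=-(w,z)/(1+\alpha_1z+\bar\alpha_1w)$. A generic line carries a chord with one end on each axis, so
Lemma~\ref{lem:parallel} shows that every center is projective. In the original coordinates, let
$1+\innp{\varepsilon,\xi}=0$ be the line at infinity of the adapted chart. On the null lines
$h=(1+\innp{\ell,\xi})(1+\innp{\varepsilon,\xi})$, whence $\ell+\varepsilon=\nabla\ln Q$. By
Lemma~\ref{lem:frobenius}, it suffices to show that $Q$ is quadratic or $\curl\varepsilon=0$.

Use homogeneous coordinates, and parametrize the two conjugate families of null lines by vectors
$L_+(s),L_-(t)\in\C^3$. Their envelope points $e_\pm:=L_\pm\times L_\pm'$ are the points at infinity of
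the two axes of the adapted chart. On each null line, $Q$ is a nonzero quadratic form vanishing at the
envelope point. Thus there are nonzero points $p_\pm$ on $L_\pm$ with
\begin{equation}\label{eq:dagger}
Q(L_+\times L_-)=\innp{L_-(t),e_+(s)}\innp{L_-(t),p_+(s)}=\innp{L_+(s),e_-(t)}\innp{L_+(s),p_-(t)}.
\end{equation}

\emph{Case 1: the curves $L_\pm$ lie on lines.} Then the points $e_\pm$ are fixed, and $\varepsilon$ is
the logarithmic gradient of an affine function vanishing at both.

\emph{Case 2: the curves $L_\pm$ lie on smooth conics.} Then the envelopes are smooth conics
$\Gamma_\pm$. Choose rational parameters. Three values of $s$ in \eqref{eq:dagger} show that $p_-$ is
rational in $t$. Suppose that $\Gamma_+\ne\Gamma_-$. For generic $s$, the line $L_+(s)$ meets $\Gamma_-$
transversally at two points $e_-(t_1),e_-(t_2)$, both different from $e_+(s)$, and neither $t_i$ is a pole
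of $p_-$. The line $L_-(t_i)$ meets $L_+(s)$ only at $e_-(t_i)$. So \eqref{eq:dagger} forces $p_+(s)$ to
coincide with both points, which is absurd. Hence $\Gamma_+=\Gamma_-$ is the zero set of a real quadratic
polynomial $\gamma$. The line through $e_\pm$ is the polar of $y$, so
$\varepsilon=\frac12\nabla\ln|\gamma|$.

\emph{Case 3: the curves $L_\pm$ lie on no conic.} Consider the quadratic forms $q_s(M):=Q(L_+(s)\times M)$
and $\tilde q_t(L):=Q(L\times L_-(t))$. Choose $t_1,\dots,t_6$ and a basis $\pi_1,\dots,\pi_6$ of the
quadratic forms with $\pi_i(L_-(t_j))=\delta_{ij}$. Set $\mathcal B(L,M):=\sum_i\tilde q_{t_i}(L)\pi_i(M)$.
Then $\mathcal B(L_+(s),\cdot)=q_s$. Also $\mathcal B(\cdot,L_-(t))=\tilde q_t$, because the two sides
agree on the curve $L_+$. Put
\[
F(L):=\nabla_M\mathcal B(L,L),\qquad G(L):=\nabla_L\mathcal B(L,L),\qquad H(L):=\mathcal B(L,L),
\]
where the gradients are partial. The cubic maps $F$ and $G$ vanish on $L_+$ and $L_-$, respectively.
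Moreover $2H=\innp{L,F}=\innp{L,G}$ and $\nabla H=F+G$.

Suppose that $F\ne0$. Then $F=C(L)x_0$ for an irreducible cubic $C$ and a vector $x_0\ne0$. So $H\ne0$, the
map $G$ has the same form, and unique factorization of $H$ gives $G=F$. Now $\nabla H=2F$ reads
$\innp{L,x_0}\nabla C=3Cx_0$, contradicting irreducibility. Thus $F=0$, and then $H=0$ and $G=0$. It
follows that $\mathcal B$ is unchanged when a multiple of one argument is added to the other. An
$\mathrm{SL}_2$-invariant polynomial in two vectors is a polynomial in their $2\times2$ minors. So
$\mathcal B$ is a quadratic form in $L\times M$, and $Q$ is quadratic.
\end{proof}

\section{The converse theorem}\label{sec:main}

The preceding two sections combine as follows.

\begin{corollary}\label{cor:cases}
Let $n=2$ and let $d$ satisfy the circumcenter principle. Then one of the following holds.
\begin{enumerate}
\item The Bregman equations \eqref{eq:bregman} hold.
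\item $d$ splits everywhere and $Q$ is quadratic.
\item $d$ splits everywhere, $\alpha_3\not\equiv0$, and $d$ is equivalent to a distance of Hesse type.
\end{enumerate}
\end{corollary}
\begin{proof}
The set where $d$ does not split is open. If it is nonempty, use Proposition~\ref{prop:projective} and
Lemma~\ref{lem:frobenius}. Otherwise use Propositions~\ref{prop:J} and~\ref{prop:J0}.
\end{proof}

\begin{lemma}\label{lem:conics}
Let $n=2$, and suppose that the small spheres with center $y$ are conics. Then $d$ splits at $y$, and
$\alpha=h(\cdot,0)$ is quadratic in every chart whose axes are the null lines.
\end{lemma}
\begin{proof}
A quadratic polynomial vanishing on the real sphere $u=r$ vanishes on the complex one, which is a
connected annulus near $y$. Normalize these polynomials and let $r\to0$ along a subsequence. The limit is a
nonzero quadratic polynomial divisible by $u$, hence a multiple of $u_2$. So $d$ splits. With $Y$ as in the
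proof of Lemma~\ref{lem:Qline}, the functions $1,z,z^2,Y/r,zY/r,(Y/r)^2$ are linearly dependent. So are
their limits $1,z,z^2,\alpha/z,\alpha,\alpha^2/z^2$. The two with poles cannot occur in the relation.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n\ge2$, and let $d$ be a distance on $\Omega$ in the sense of Definition~\ref{def:distance}. Then $d$
satisfies the circumcenter principle if and only if it is equivalent to a distance of Bregman type, of
variable-metric type or, when $n=2$, of Hesse type.
\end{theorem}
\begin{proof}
Sufficiency is Proposition~\ref{prop:models}. Suppose that $d$ satisfies the principle. If
$u_3=-\innp{\nabla\ln Q,\xi}u_2$ with $Q>0$ quadratic, then $d$ is equivalent to $u_2(x-y)/Q(x)$ by
Proposition~\ref{prop:unique}. Together with Corollary~\ref{cor:cases} and Lemma~\ref{lem:integrate}, this
settles $n=2$.

Let $n\ge3$, and assume that $u_3$ is not of the form just considered. We claim that
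\begin{equation}\label{eq:null}
\omega_2(e)\wedge ge=0\quad\text{for every null }e,
\end{equation}
and that the restrictions of $d$ to a nonempty open set of planes satisfy \eqref{eq:bregman}. The null cone
is irreducible, so it suffices to prove \eqref{eq:null} for an open set of centers and null vectors.

\emph{Case 1: $u_2$ does not divide $u_3$ at some center $x$.} The hypersurface
$\{(x,y,e):\partial_ed(x,y)=0,\ e\ne0\}$ is smooth and connected near $y=x$. So \eqref{eq:third} extends to
complex $y$ and $e$. Take $e$ null at $x$ with $u_3(e)\ne0$. Then $\partial_e^2d(x,\cdot)$ vanishes where
$\partial_ed(x,\cdot)$ does. Their gradients at $x$ are $2\omega_2(e)$ and $-ge$, which gives
\eqref{eq:null}. On planes close to $x+\spn\{\operatorname{Re}e,\operatorname{Im}e\}$ the distance does not
split everywhere, so Corollary~\ref{cor:cases}(i) holds.

\emph{Case 2: $u_3=-\innp{\lambda,\xi}u_2$ everywhere.} Lemma~\ref{lem:Q}, applied in all planes, gives
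$\lambda=\nabla\ln Q$. By assumption $Q$ is not quadratic. By \eqref{eq:third}, on each tangent hyperplane
of a small sphere the second derivative of $u=d(\cdot,y)$ divides the third. When the sphere is written as
a graph, its quadratic term is proportional to the former, and its cubic term is proportional to the latter
modulo the former. By Fact~\ref{fact:quadric}, small spheres are quadrics. By Lemma~\ref{lem:conics}, in
each plane $d$ splits and $\alpha$ is quadratic. So Corollary~\ref{cor:cases}(i) holds on the planes where
$Q$ is not quadratic.

By \eqref{eq:Qline}, $Q$ is quadratic on every null line. Hence $Q'''(e,e,e)=u_2(e)\phi_1(e)$ and
$Q''''(e,e,e,e)=u_2(e)\phi_2(e)$ for forms $\phi_1\not\equiv0$ and $\phi_2$. Differentiate the first
identity in $y$ and the second in $e$. For null $e$ this gives $4\phi_1(e)\nabla_yu_2(e)=\phi_2(e)\,ge$.
Also $\nabla_\xi u_3(e)=-\innp{\lambda,e}ge$. Now \eqref{eq:taylor} yields \eqref{eq:null}, and the claim
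is proved.

By \eqref{eq:null}, $g\xi\wedge\omega_2(\xi)=u_2(\xi)\Theta(\xi)$ with $\Theta$ linear, and
$g\xi\wedge\Theta=0$. Exactness of the Koszul complex gives $\Theta=g\xi\wedge b$ for a vector $b$, and
then $\omega_2-u_2b=\innp{\ell,\xi}g\xi$ for a vector $\ell$. This is the first equation in
\eqref{eq:bregman}. By uniqueness, the linear forms $\innp{\ell,\cdot}$ and $\innp{b,\cdot}$ restrict to the
corresponding forms of each plane. The other two equations hold on an open set of planes, hence on all
planes by analyticity, hence on $\Omega$. Lemma~\ref{lem:integrate} completes the proof.
\end{proof}

\begin{corollary}\label{cor:plane}
A distance on $\Omega\subseteq\R^2$ satisfies \eqref{eq:principle} locally for all finite sets $S$ if and
only if it is equivalent to a distance of one of the three types.
\end{corollary}
\begin{proof}
Singletons impose no condition. If $S$ has at least three points and $y\in E(S)$, then $S$ is not
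collinear, by strict convexity. So $\Pro_{\aff S}\,y=y$, and only two-point sets matter.
\end{proof}

\section{A comparison of the three families}\label{sec:compare}

Let $d=\D_f/\rho$ be of Bregman type, and let $\ell=\nabla\ln\rho(y)$. Direct differentiation gives
$\omega=-(1-\kappa d)\,g\xi/(1+\innp{\ell,\xi})$. Hence
\begin{equation}\label{eq:test}
\innp{\omega(y+te,y),e}=O(t^3)\quad\text{for every null }e .
\end{equation}
This property does not depend on the projective chart. It is also preserved by equivalence, which changes
$d$ into $c(y)d+O(\|\xi\|^4)$.

\begin{example}\label{ex:hesse}
No distance of Hesse type is equivalent to one of Bregman type or of variable-metric type. One such
distance, convex in $x$, is given on $]0,+\infty[^2$ by
\[
d(x,y)=\frac13\Bigl(\frac{r_1^2}{r_2}+\frac{r_2^2}{r_1}+\frac1{r_1r_2}\Bigr)-1,\qquad r_i:=\frac{x_i}{y_i}.
\]
Its spheres lie on the cubics of the Hesse pencil $r_1^3+r_2^3+1=c\,r_1r_2$.
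\end{example}
\begin{proof}
In the chart \eqref{eq:hesse}, $d(\cdot,y)=27zw/N$, and the constant and cubic coefficients of $N(z,0)$ are
equal and nonzero. By Lemma~\ref{lem:conics}, the small spheres are not all conics, whereas those of
variable-metric type are. For the center $(s,0)$ and the point $(z,0)$, the numerator equals
$-27sz^2+O(s^2)$. So \eqref{eq:test} fails. The displayed distance corresponds to $x_3=1$ and $N=x_1x_2$, up
to a factor depending on $y$.
\end{proof}

\begin{example}
For a distance of variable-metric type, the circumcenter on the segment $[p,q]$ is
\[
CC(\{p,q\})=\frac{\sqrt{Q(q)}\,p+\sqrt{Q(p)}\,q}{\sqrt{Q(p)}+\sqrt{Q(q)}},
\]
whatever $M$ is. Pearson's divergence $\frac12\sum_i(x_i-y_i)^2/y_i$ is of this type with $Q=1$. It has
$\innp{\omega_2(e),e}=-\frac12\sum_ie_i^3/y_i^2$, which does not vanish on the null cone. By
\eqref{eq:test}, it is not equivalent to a distance of Bregman type.
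\end{example}

\begin{corollary}\label{cor:csiszar}
Let $n\ge2$, and let $\phi$ be convex and real-analytic on $]0,+\infty[$ with $\phi(1)=\phi'(1)=0$ and
$\phi''(1)=1$. Then $d(x,y)=\sum_iy_i\phi(x_i/y_i)$ satisfies the circumcenter principle on
$]0,+\infty[^n$ if and only if $\phi(t)=t\ln t-t+1$ or $\phi(t)=\frac12(t-1)^2$.
\end{corollary}
\begin{proof}
Sufficiency follows from Proposition~\ref{prop:models}. For necessity, fix all but two coordinates and put
$c=\phi'''(1)$. Then
\[
u_2=\sum_i\frac{\xi_i^2}{2y_i},\qquad u_3=c\sum_i\frac{\xi_i^3}{6y_i^2},\qquad
\innp{\omega_2(\xi),\xi}=-(1+c)\sum_i\frac{\xi_i^3}{2y_i^2}.
\]
The cubic sum is nonzero on null vectors. If $c\ne0$, then $d$ does not split, so \eqref{eq:bregman} holds
and forces $c=-1$. By Proposition~\ref{prop:unique}, $d$ is equivalent to the divergence generated by one
of the two stated functions, say $\psi$. Parallel gradients mean that
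$\phi'(t_1)\psi'(t_2)=\phi'(t_2)\psi'(t_1)$ for all $t_1,t_2$, and the normalization gives $\phi=\psi$.
\end{proof}

\section{Conclusions}\label{sec:end}

Among nondegenerate real-analytic distances, we found all those for which two nearby points, equally far
from an unknown solution, determine its best approximation on their line. Besides the weighted Bregman
distances, these are the weighted variable-metric distances and, in the plane, the distances of Hesse type.
Analyticity is used throughout the necessity proof, and we do not know whether the list stays the same under
finite smoothness. We have not studied convergence rates of circumcenter methods for the additional families.

\end{document}
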